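# From Bounded to Arbitrary Rewards: The Exact Exploration Bonus of Dirichlet Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet Sampling explores by averaging the rewards of an arm, together with one artificial reward called the *bonus*, under uniformly random weights. We determine exactly how large the bonus must be when it is a nondecreasing function of the largest observation. For every distribution with a finite mean, the probability that the re-weighted average reaches the true mean is a valid p-value at all sample sizes *if and only if* the bonus is at least the conditional mean of the distribution beyond the sample maximum. The special case where the bonus is a known upper bound is Gaffke's conjecture, recently proved by Vlassis and Thomas. We deduce a sharp threshold between polylogarithmic and polynomial under-exploration. We also obtain a tuning-free confidence interval for log-concave means that is valid for every $n\ge2$ and asymptotically as short as Student's. Finally, the functional identified by the theorem leads to a Dirichlet Sampling algorithm that attains the Burnetas–Katehakis bound for unbounded rewards, including rewards with infinite variance.

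## 1 Introduction

In a stochastic bandit, a learner repeatedly chooses one of $K$ arms. Arm $k$ returns independent rewards from an unknown law $\nu_k$ with mean $\mu_k=m(\nu_k)$. We label the arms so that arm 1 has the largest mean, and write $N_k(T)$ for the number of pulls of arm $k$ in $T$ rounds. The learner tries to minimize the regret

$$\mathcal R_T=\sum_{k=1}^K(\mu_1-\mu_k)\,\mathbb E[N_k(T)].$$

Suppose that a policy has regret $o(T^a)$ for all $a>0$ whenever the arms lie in a family $\mathcal F$. By Lai and Robbins (1985) and Burnetas and Katehakis (1996), each suboptimal arm then satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K^{\mathcal F}_{\inf}(\nu_k,\mu_1)},\qquad \mathcal K^{\mathcal F}_{\inf}(\nu,\mu)=\inf_{G\in\mathcal F,\ m(G)>\mu}\mathrm{KL}(\nu,G).\tag{1}$$

A policy that attains (1) is *asymptotically optimal* on $\mathcal F$.

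**Overview of existing strategies.** When an upper bound on the rewards is known, (1) is attained by IMED (Honda and Takemura, 2015). For bounded rewards it is also attained by Non-Parametric Thompson Sampling (NPTS; Riou and Honda, 2020), which adds the bound to the data and applies the Bayesian bootstrap. Under known moment bounds, it is attained by policies that compute an empirical $\mathcal K_{\inf}$ (Agrawal et al., 2021; Baudry et al., 2023). The latter work also adapts NPTS to moment conditions. Ramdas (2026) characterizes, through e-processes, the families on which some policy attains (1).

Shape conditions also allow logarithmic regret (Lattimore, 2017; Do and Nguyen, 2026). With no quantitative control of the tails, logarithmic regret is impossible, but it can be approached arbitrarily closely (Ashutosh et al., 2021; Gupta et al., 2026).

Our starting point is the Dirichlet Sampling (DS) framework of Baudry, Saux and Maillard (2021), who replace the known bound of NPTS by a data-dependent bonus. Their algorithm BDS uses the sample maximum plus a margin, for bounded rewards. QDS replaces the upper tail of the sample by its average, for rewards bounded below that satisfy a quantile condition. RDS uses a growing bonus and has regret $O(\log T\log\log T)$ for light tails.

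**Motivations.** The analysis of DS rests on the *boundary crossing probability* (BCP), the probability that the re-weighted average reaches a threshold. Baudry et al. (2021) leave two directions open: a tighter analysis of the BCP that would yield sharp bonuses for general families, and an extension to heavy tails.

The BCP also appears in statistics. Gaffke (2005) conjectured that it is a valid p-value for the mean when the bonus is a known bound on the support, and Vlassis and Thomas (2026) proved this. Ming et al. (2026) study the resulting confidence interval. Ramdas and Martinez-Taboada (2026) apply the theorem to unbounded data after transforming them into nonnegative e-values. In all these works the artificial point is a fixed bound on the values being re-weighted. In DS it is computed from the sample, and it is smallest on the unlucky samples where it is needed most. We ask when exact validity survives this dependence.

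**Outline.** Section 2 defines the indices and a functional $\theta_B$ attached to a bonus $B$. Section 3.1 contains our main result, Theorem 1: for an arbitrary law $\nu$, the BCP at $\mu$ is a valid p-value for all $n$ exactly when $\mu\le\theta_B(\nu)$. Section 3.2 shows that applying $\theta_B$ to the re-weighted sample gives an asymptotically optimal bandit algorithm, which has a robust version needing only finite means. Section 4 gives an application to confidence intervals. The remaining proofs are in the appendices.

## 2 Dirichlet Sampling with a Tail-Mean Bonus

**Background.** Let $\mathcal D_{n+1}$ be the uniform law on the simplex of $n+1$ weights. It is the law of $(\xi_i/\sum_j\xi_j)_{i\le n+1}$, where the $\xi_i$ always denote independent standard exponential variables, independent of the data.

A *bonus function* is a nondecreasing $B:\mathbb R\to\mathbb R$ with $B(x)\ge x$. For observations $X=(X_1,\dots,X_n)$ with maximum $\overline X$, the DS index and its BCP are

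$$\widetilde\mu=\sum_{i=1}^nw_iX_i+w_{n+1}B(\overline X),\quad w\sim\mathcal D_{n+1},\qquad p_n(\mu)=\mathbb P(\widetilde\mu\ge\mu\mid X).\tag{2}$$

**The visible mean.** If no reward above $x$ has been seen, the index represents the whole tail above $x$ by the value $B(x)$. For a law $\nu$ with cdf $F$, we therefore define

$$\phi_x(y)=\begin{cases}y,&y\le x,\\ B(x),&y>x,\end{cases}\qquad\quad \theta_B(\nu)=\inf_{x:\,F(x)>0}\mathbb E_\nu[\phi_x]\in[-\infty,\infty).$$

Each $\phi_x$ is nondecreasing and bounded above, so $\theta_B(\nu)$ is defined for every $\nu$. We call it the *visible mean*.

If $\nu$ has a finite mean, let $\Psi_\nu(x)=\mathbb E_\nu[X\mid X>x]$ be its *tail mean*, defined where $F(x)<1$. Up to the treatment of atoms, this is the barycenter function of Azéma and Yor (1979). It satisfies

$$\mathbb E_\nu[\phi_x]=m(\nu)+(1-F(x))\,(B(x)-\Psi_\nu(x)).\tag{3}$$

**Families with a tail envelope.** For bandits it is convenient to let the bonus depend also on a candidate mean. An *envelope* is a continuous function $B(x,\mu)$ on $\mathbb R^2$ such that:

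- $B$ is nondecreasing in each variable and 1-Lipschitz in $\mu$;
- $B(x,\mu)\ge x$, and $B(x,0)=O(x)$ as $x\to+\infty$;
- the set $I=\{\mu:\inf_xB(x,\mu)>\mu\}$ is nonempty.

Then $I$ is an open interval, unbounded below. The associated family is

$$\mathcal F_B=\{\nu\text{ integrable}:\ m(\nu)\in I,\ \ \Psi_\nu(x)\le B(x,m(\nu))\text{ whenever }F(x)<1\}.$$

In the following examples $\gamma,c>0$.

| Envelope $B(x,\mu)$ | Laws in $\mathcal F_B$ |
|---|---|
| $x\vee b$ | all integrable laws on $(-\infty,b]$ with mean below $b$ |
| $(x\vee\mu)+\gamma$ | all integrable laws with $\Psi_\nu(x)-x\le\gamma$ for $x\ge m(\nu)$, such as Gaussians with any mean and $\sigma\le\gamma\sqrt{\pi/2}$ |
| $(x\vee\mu)+\gamma+cx_+$ | among others, Pareto laws of any scale with tail index at least $1+1/c$ |

**Tail-mean Dirichlet Sampling (TDS).** Pull each arm once. In every later round, compute the following index for each arm, with fresh weights, and pull an arm with the largest index.

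> **TDS index** of an arm with rewards $X_1,\dots,X_n$.
>
> 1. Sort the values $X_i\vee(-\log n)$ as $Y_1\le\dots\le Y_n$, and draw $w\sim\mathcal D_{n+1}$.
> 2. For $j=1,\dots,n$, let $\widetilde\mu_j$ be the fixed point of the contraction
> $$R_j(\mu)=\sum_{i\le j}w_iY_i+\Big(\sum_{i>j}w_i\Big)B(Y_j,\mu).$$
> 3. Return $\min_j\widetilde\mu_j$.

Like QDS, the index summarizes an upper tail by a single point. Here the quantile is chosen by the minimum in step 3, which mirrors the infimum in $\theta_B$. For the envelopes in the table the fixed points are explicit, so an index costs $O(n)$ operations on sorted data.

## 3 Boundary Crossing and Regret Analysis

### 3.1 Exact calibration of the boundary crossing probability

**Theorem 1 (Exact bonus).** *Let $B$ be a bonus function and $\mu\in\mathbb R$.*

*(i) Let $X_1,\dots,X_n$ be independent, with laws $\nu_i$ satisfying $\theta_B(\nu_i)\ge\mu$. Then*

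$$\mathbb P\big(p_n(\mu)\le\alpha\big)\le\alpha\qquad\text{for all }\alpha\in[0,1].\tag{4}$$

*(ii) Let the $X_i$ be i.i.d. with law $\nu$, and let $\theta_B(\nu)<\mu$. Then there are $0<c_1<c_2$ such that, for all large $n$,*

$$\mathbb P\big(p_n(\mu)\le e^{-c_2n}\big)\ge e^{-c_1n}.$$

*In particular, for i.i.d. samples from an integrable law $\nu$, inequality (4) holds at $\mu=m(\nu)$ for all $n$ if and only if*

$$B(x)\ge\mathbb E_\nu[X\mid X>x]\qquad\text{whenever }0<F(x)<1.$$

The last statement follows from (i), (ii) and (3). It identifies the smallest valid bonus for each individual distribution. Taking $B(x)=x\vee b$ and variables bounded above by $b$, part (i) is the theorem of Vlassis and Thomas. For a Pareto law with tail index $d>1$, the exact bonus is $\frac d{d-1}\overline X$. For a margin $\overline X+\gamma$ as in BDS, the exact condition is that the mean excess $\Psi_\nu(x)-x$ be at most $\gamma$.

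The proof of (i), in Appendix B, builds on the chain construction of Vlassis and Thomas, which we reprove in the form we need in Appendix A. Two further arguments handle the random bonus. When $\overline X\ge\mu$, we sweep a level downward through the support and lower the bonus at the bottom of the chain at each step. When $\overline X<\mu$, we use a stochastically increasing family of tilted laws, under which the rejection probabilities telescope.

To see what Theorem 1 says about exploration, let an arm with law $\nu$ compete against a leader with known mean $\mu$. The arm starts with one observation and draws the index (2) in each round. If $\widetilde\mu\ge\mu$, it receives a new observation. Otherwise it loses the round. Let $L_T$ be the number of losses in $T$ rounds, so that the regret is $(m(\nu)-\mu)\mathbb E[L_T]$ when $m(\nu)>\mu$.

**Corollary 1 (Sharp exploration threshold).** *Let $\nu$ be integrable and bounded below, with $m(\nu)>\mu$. If $\mu\le\theta_B(\nu)$, then $\mathbb E[L_T]=O(\log^2T)$. If $\mu>\theta_B(\nu)$, then $\mathbb E[L_T]\ge T^\beta$ for some $\beta>0$ and all large $T$.*

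Up to strictness, the necessary condition in Lemma 1 of Baudry et al. (2021) is the single constraint $\mathbb E_\nu[\phi_x]\ge\mu$ at $x=\mu$. Corollary 1 shows that these constraints, taken over all $x$ with $F(x)>0$, are necessary and sufficient. For example, if $B(x)=x\vee b$ with a misspecified bound $b$ and $F(b)>0$, the threshold is $\mathbb E_\nu[X\wedge b]$.

### 3.2 Theoretical guarantees for TDS

Theorem 1 shows that the index (2) gives an upper confidence bound for $\theta_B(\nu)$. On unbounded data, however, that index can still move weight onto a few very large observations. TDS targets the visible mean directly, which removes this excess exploration.

**Theorem 2 (Optimality of TDS).** *Let $B$ be an envelope and $\nu_1,\dots,\nu_K\in\mathcal F_B$. For each suboptimal arm $k$, we have $\mathcal K^{\mathcal F_B}_{\inf}(\nu_k,\mu_1)>0$, and TDS satisfies*

$$\lim_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}=\frac1{\mathcal K^{\mathcal F_B}_{\inf}(\nu_k,\mu_1)}.$$

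The family $\mathcal F_B$ is defined by infinitely many constraints, yet TDS never computes a divergence. The rewards may be unbounded in both directions, and their left tails need only be integrable.

The next result describes what happens when the envelope is wrong or unknown.

**Theorem 3 (Robustness of TDS).** *Let $\nu_1,\dots,\nu_K$ be any integrable laws, let $B(x,\mu)=(x\vee\mu)+\gamma$, and let arm $k$ be suboptimal.*

*(i) If $\mathbb E_{\nu_1}[X\wedge(\mu_k+\gamma)]>\mu_k$, then $\mathbb E[N_k(T)]=O(\log T)$.*

*(ii) Suppose that an arm with $n$ rewards uses $\gamma=\gamma_n$, where $0<\gamma_n\uparrow\infty$ and $\gamma_n=O(\log n)$. Then $\mathbb E[N_k(T)]=O(\gamma_{\lceil\log^2T\rceil}\log T)$.*

Part (ii) improves on the guarantee of RDS in both rate and scope. Ashutosh et al. (2021) obtain comparable rates with a truncated UCB when a moment of order greater than one is finite. Theorems 2 and 3 are suggested by Theorem 1, but their proofs, in Appendix C, do not use it.

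## 4 Application to Confidence Intervals

No informative confidence bound for the mean is valid over all integrable laws (Bahadur and Savage, 1956). Theorem 1 yields one under a condition on shape alone.

For $\rho\ge1$, let $\mathcal L_\rho$ be the class of atomless integrable laws whose tail mean is $\rho$-Lipschitz on $\{F<1\}$. This class is invariant under changes of location and scale. Pareto laws with tail index $d>1$ belong to $\mathcal L_{d/(d-1)}$. Laws with a log-concave density have nonincreasing mean excess (Bagnoli and Bergstrom, 2005), so they belong to $\mathcal L_1$.

Given the order statistics $X_{(1)}<\dots<X_{(n)}$ of an i.i.d. sample and $\alpha\in(0,1)$, let $U_\alpha$ be the conditional $(1-\alpha)$-quantile of

$$W=\frac{\rho\,\xi_1(X_{(n)}-X_{(1)})+\sum_{i=2}^n\xi_iX_{(i)}}{\sum_{i=2}^n\xi_i}.$$

**Corollary 2.** *For every $\nu\in\mathcal L_\rho$ and $n\ge2$, we have $\mathbb P(m(\nu)>U_\alpha)\le\alpha$. If $\nu$ has finite variance $\sigma^2$, then $\sqrt n\,(U_\alpha-\widehat\mu_n)\to\sigma z_{1-\alpha}$ almost surely, where $\widehat\mu_n$ is the sample mean and $z_{1-\alpha}$ is the standard normal quantile.*

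*Proof.* Condition on $X_{(1)}=l$. The other observations form an i.i.d. sample from $\nu(\cdot\mid X>l)$. This law has mean $\mu=\Psi_\nu(l)\ge m(\nu)$, and its tail mean is at most the bonus function $B(x)=\mu+\rho(x-l)_+$. The BCP of these $n-1$ observations at $\mu$ equals $\mathbb P(W\ge\mu\mid X)$. If $m(\nu)>U_\alpha$, this BCP is at most $\alpha$, so Theorem 1(i) gives the first claim.

With finite variance, $\max_i|X_i|=o(\sqrt n)$ almost surely. Conditionally on the data, $\sqrt n(W-\widehat\mu_n)$ therefore differs from $n^{-1/2}\sum_i(\xi_i-1)(X_{(i)}-\widehat\mu_n)$ by a term tending to zero in probability. Lindeberg's theorem gives the limit law $\mathcal N(0,\sigma^2)$, and the quantiles converge. ∎

Take $\rho=1$ and apply the corollary at level $\alpha/2$ to $X$ and to $-X$. The resulting interval is affine equivariant, has no tuning parameter, covers every log-concave mean with probability at least $1-\alpha$, and agrees with Student's interval to first order. Valid intervals with this limiting width can also be built from Berry–Esseen bounds under bounded kurtosis (Derumigny et al., 2025). Those intervals are infinite at small sample sizes, whereas ours is finite from $n=2$.

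## 5 Conclusion

Among nondecreasing functions of the sample maximum, the smallest bonus that calibrates Dirichlet re-weighting is the conditional mean of the unseen tail. This holds for each integrable distribution, whether bounded, light-tailed or heavy-tailed. The same quantity leads to an asymptotically optimal bandit algorithm.

Our regret bounds are asymptotic, and explicit finite-time versions remain to be found. We also do not know whether (4) persists when the tail is summarized from an intermediate order statistic, as in the individual terms of the TDS index.

## A Technical Results on Dirichlet Re-weighting

The method of this appendix is due to Vlassis and Thomas (2026). We give proofs because we need chains in which a coordinate may be raised several times and the first step is preserved.

### A.1 Exponential sums

For a finite list $z$ of reals, put $S_z=\sum_iz_i\xi_i$ and $\pi(z)=\mathbb P(S_z>0)$. The function $\pi$ is symmetric, nondecreasing in each entry, and unaffected by zero entries.

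If $z$ has a nonzero entry, $S_z$ has a bounded log-concave density, being a convolution of such densities. Let $f_z$ be its right-continuous version and put $f[z]=f_z(0)$. If $z$ has entries of both signs, then $f[z]>0$.

**Lemma 1.**

*(a) If $s>0$ and all $x_i<s$, then $\mathbb P(S_{(x,s)}\ge0)\le\prod_i(1-x_i/s)^{-1}$. If all $x_i\le0$, this product equals $\pi(x,s)$.*

*(b) For any list $y$ and any $u<c$, we have $\pi(y,c)-\pi(y,u)=(c-u)f[y,u,c]$.*

*(c) If $u\le u'$, $v\le v'$, and each of the four lists below has a nonzero entry, then*

$$f[y,u,v]\,f[y,u',v']\le f[y,u,v']\,f[y,u',v].$$

*Proof.* (a) The probability equals $\mathbb E[1\wedge e^{S_x/s}]$, and the product equals $\mathbb E[e^{S_x/s}]$.

(b) The functions $t\mapsto\mathbb P(S_{(y,c)}>t)-\mathbb P(S_{(y,u)}>t)$ and $(c-u)f_{(y,u,c)}$ are integrable and right-continuous. Both have Fourier transform

$$\omega\mapsto\frac{(c-u)\,\mathbb E[e^{i\omega S_y}]}{(1-ic\omega)(1-iu\omega)},$$

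so they coincide everywhere.

(c) Suppose first that $y$ has a nonzero entry. Let $P_u$ be the law of $u\xi_1$, and put $k(s,t)=f_y(-s-t)$. Then $f[y,u,v]=\iint k\,dP_u\,dP_v$.

The measure $M_{u,u'}=P_u\otimes P_{u'}-P_{u'}\otimes P_u$ is nonnegative on $\{s<s'\}$. Indeed, if $u\le0\le u'$, the subtracted measure does not charge this set. Otherwise, the claim follows by comparing densities, since $1/u\ge1/u'$.

By the Cauchy–Binet formula, the left side of (c) minus the right side equals

$$\int_{s<s'}\int_{t<t'}\big[k(s,t)k(s',t')-k(s,t')k(s',t)\big]\,dM_{v,v'}(t,t')\,dM_{u,u'}(s,s').$$

The bracket is nonpositive by log-concavity of $f_y$.

If $y$ has no nonzero entry, replace it by $(-\varepsilon)$ and let $\varepsilon\downarrow0$. By right-continuity, $f[-\varepsilon,u,v]=\mathbb E[f_{(u,v)}(\varepsilon\xi_1)]\to f[u,v]$. ∎

### A.2 Chains

For $b\ge0$, a *$b$-chain* is a sequence $C=(z^0,\dots,z^N)$ in $\mathbb R^d$ with two properties:

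- all entries of $z^0$ are nonpositive, and all entries of $z^N$ are positive;
- each step strictly raises one coordinate to a value at least $b$.

For a function $h$, put

$$C(h)=\sum_{j=1}^Nh(z^j)\big(\pi(z^j)-\pi(z^{j-1})\big).$$

Since $\pi$ increases from 0 to 1 along the chain, this sum telescopes to give

$$C(\mathbf 1\{\pi\le\alpha\})\le\alpha.\tag{5}$$

Monotonicity of functions on $\mathbb R^d$ is always understood coordinatewise.

**Lemma 2 (Insertion).** *Let $a,b>0$ and $q=b/(a+b)$. Let $C$ be a $b$-chain in $\mathbb R^d$, let $h$ be nonincreasing on $\mathbb R^{d+1}$, and put $\bar h(z)=q\,h(z,-a)+(1-q)\,h(z,b)$. There is a $b$-chain $C'$ beginning with $(z^0,-a),(z^1,-a)$ such that $C(\bar h)\le C'(h)$.*

*Proof.* Write $\pi_j=\pi(z^j)$, $\pi_j^-=\pi(z^j,-a)$ and $\pi_j^+=\pi(z^j,b)$. By Lemma 1(b),

$$\pi_j-\pi_j^-=af[z^j,-a],\qquad\pi_j^+-\pi_j=bf[z^j,b],\qquad\pi_j^+-\pi_j^-=(a+b)f[z^j,-a,b]>0.$$

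Let $\eta_j=(\pi_j-\pi_j^-)/(\pi_j^+-\pi_j^-)$, so that $\eta_0=0$ and $\eta_N=1$.

Fix a step and, after permuting coordinates, write $z^{j-1}=(y,u)$ and $z^j=(y,c)$, with $u<c$ and $b\le c$. The inequality $\eta_{j-1}\le\eta_j$ is equivalent to

$$f[y,u,-a]\,f[y,c,b]\le f[y,u,b]\,f[y,c,-a],$$

which is Lemma 1(c). Hence there is a random $J\in\{1,\dots,N\}$ with $\mathbb P(J\le j)=\eta_j$. Consider the random $b$-chain

$$C_J=\big((z^0,-a),\dots,(z^J,-a),(z^J,b),\dots,(z^N,b)\big).$$

Let $v_j^-$ and $v_j^+$ be the expected weights that it gives to $(z^j,-a)$ and $(z^j,b)$. Telescoping gives

$$\sum_{i\le j}(v_i^-+v_i^+)=\eta_j\pi_j^++(1-\eta_j)\pi_j^-=\pi_j,$$

so $v_j^-+v_j^+=\pi_j-\pi_{j-1}$. Moreover,

$$\begin{aligned}v_j^-=(1-\eta_{j-1})(\pi_j^--\pi_{j-1}^-)&=q(c-u)\frac{f[y,u,b]\,f[y,u,c,-a]}{f[y,u,b,-a]}\\&\ge q(c-u)f[y,u,c]=q(\pi_j-\pi_{j-1}).\end{aligned}$$

The inequality is Lemma 1(c) with base list $(y,u)$ and pairs $b\le c$, $-a\le0$. Since $h(z^j,-a)\ge h(z^j,b)$, it follows that $\mathbb E[C_J(h)]\ge C(\bar h)$. Some value of $J$ therefore gives the required chain. ∎

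## B Proof of Theorem 1

By translation we take $\mu=0$ and write $p_n=p_n(0)$. Thus $p_n=\mathbb P(S_{(X,B(\overline X))}\ge0\mid X)$.

### B.1 Lowering the bonus along a chain

**Lemma 3.** *Let $0=b_0<b_1<\dots<b_L$, and let $B$ be a bonus function with $B(0)>0$. Fix $l\in\{0,\dots,L\}$ and $r\ge0$. Let $X_1,\dots,X_r$ be independent and centered, with*

$$X_i\in\{-a_i\}\cup\{b_k:k>l\},\qquad a_i>0.$$

*Assume that $\mathbb E[X_i\mid X_i>b_k]\le B(b_k)$ whenever $k\ge l$ and $\mathbb P(X_i>b_k)>0$. Then, for every nonincreasing $h$ on $\mathbb R^{r+1}$, there is a $b_l$-chain $C$ beginning with $(-a,0),(-a,B(b_l))$ such that*

$$\mathbb E\big[h\big(X,B(\overline X\vee b_l)\big)\big]\le C(h).$$

*Here $a=(a_1,\dots,a_r)$, and $\overline X=-\infty$ if $r=0$.*

*Proof.* We use downward induction on $l$, for all $r$ at once. If $l=L$, centering forces $r=0$, and the chain $(0),(B(b_L))$ works. Now let $l<L$, and put $s=B(b_l)$ and $s'=B(b_{l+1})$.

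*Inserting the level $b_{l+1}$.* The law of $X_i$ is the mixture of the centered laws on $\{-a_i,b_k\}$, $k>l$, with weights $\mathbb P(X_i=b_k)(1+b_k/a_i)$. Draw the components independently for each $i$, and condition on the set $V$ of indices whose component is $k=l+1$.

The variables remain independent. Those outside $V$ satisfy the hypotheses at level $l+1$, because their conditional laws above $b_{l+1}$ are unchanged. Also, $\overline X\vee b_{l+1}$ does not depend on the variables in $V$.

Apply the induction hypothesis to $h$ averaged over the variables in $V$. Then insert those variables one at a time by Lemma 2, with $b=b_{l+1}$. This gives a $b_{l+1}$-chain $C_V$, beginning with $(-a,0),(-a,s')$, such that

$$\mathbb E\big[h\big(X,B(\overline X\vee b_{l+1})\big)\mid V\big]\le C_V(h).$$

Let $C'$ maximize $C_V(h)$ over the possible sets $V$. Then $\mathbb E[h(X,B(\overline X\vee b_{l+1}))]\le C'(h)$.

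*Lowering the bonus from $s'$ to $s$.* If $s=s'$, take $C=C'$. Otherwise, obtain $C$ by placing $(-a,s)$ between the first two points of $C'$. This is a $b_l$-chain because $s\ge b_l$ and $s>0$. With $\Delta=h(-a,s)-h(-a,s')\ge0$, we have

$$C(h)=C'(h)+\pi(-a,s)\,\Delta.$$

The bonuses at levels $l$ and $l+1$ differ only when $X=-a$, so

$$\mathbb E\big[h\big(X,B(\overline X\vee b_l)\big)\big]=\mathbb E\big[h\big(X,B(\overline X\vee b_{l+1})\big)\big]+\mathbb P(X=-a)\,\Delta.$$

Finally, let $\psi_i=\mathbb E[X_i\mid X_i>b_l]\le s$. Centering and Lemma 1(a) give

$$\mathbb P(X=-a)=\prod_i\frac{\psi_i}{\psi_i+a_i}\le\prod_i\frac s{s+a_i}=\pi(-a,s).$$

This completes the induction. ∎

### B.2 Proof of part (i)

Call a variable *admissible* if its law satisfies $\theta_B\ge0$.

**Step 1: reduction to finitely many values.** A variable that dominates an admissible variable is admissible, because each $\phi_x$ is nondecreasing.

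If $Z$ is admissible and $\mathbb P(Z\le R)>0$, then $Z'=\phi_R(Z)$ is admissible too. Indeed, for $x<R$ we have $\{Z'\le x\}=\{Z\le x\}$ and $\phi_x(Z')=\phi_x(Z)$. For $x\ge R$ we have $\phi_x(Z')\ge Z'$, and $\mathbb E[Z']\ge0$.

Choose increasing finite sets $\Gamma_t$ whose union is dense in $\mathbb R$ and contains the discontinuities of $B$. Put $R_t=\max\Gamma_t$. Define $X_i^t$ by rounding $X_i$ up to $\Gamma_t$ if $X_i\le R_t$, and as $B(R_t)$ otherwise. Then $X_i^t$ takes finitely many values and dominates $\phi_{R_t}(X_i)$, so it is admissible for large $t$.

As $t\to\infty$, we have $X^t\to X$ and $B(\overline{X^t})\to B(\overline X)$. The second limit also holds when $\overline X$ is a discontinuity of $B$, since then $\overline{X^t}=\overline X$ eventually. The map $z\mapsto\mathbb P(S_z\ge0)$ is upper semicontinuous, so the corresponding BCPs satisfy $\limsup_tp_n^t\le p_n$. By Fatou's lemma, (4) for $X^t$ implies $\mathbb P(p_n<\alpha)\le\alpha$ for all $\alpha$, and hence (4) for $X$.

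We may therefore assume that each $X_i$ takes finitely many values. Admissibility at large $x$ gives $\mathbb E[X_i]\ge0$. Replace $X_i$ by $X_i\wedge t_i$, with $t_i\ge0$ chosen to make it centered. This preserves admissibility and can only lower $p_n$. Deleting a variable that is identically zero can also only lower $p_n$, and $p_n=1$ if all variables are zero.

So we assume that each $X_i$ is centered and nonconstant. By (3),

$$\Psi_{\nu_i}(x)\le B(x)\qquad\text{whenever }0<\mathbb P(X_i\le x)<1.\tag{6}$$

In particular $B(0)>0$. Since $p_n\ge\pi(X,B(\overline X))$, it suffices to prove that $\mathbb P(\pi(X,B(\overline X))\le\alpha)\le\alpha$.

**Step 2: tilted laws.** Let $y_1<\dots<y_J=0$ consist of 0 and the negative values that $\overline X$ takes with positive probability. Put $\psi_{ij}=\Psi_{\nu_i}(y_j)$. These numbers are nondecreasing in $j$, and $0<\psi_{ij}\le B(y_j)$ by centering and (6). Define

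$$Q_{ij}(dy)=\Big(1-\frac y{\psi_{ij}}\Big)\mathbf 1\{y\le y_j\}\,\nu_i(dy),\qquad Q_j=\bigotimes_{i=1}^nQ_{ij}.$$

Each $Q_{ij}$ is a probability measure, because $-\mathbb E[X_i;X_i\le y_j]=\psi_{ij}\,\mathbb P(X_i>y_j)$. It is carried by $(-\infty,y_j]$, where its density is at least that of $Q_{i,j+1}$. Thus $Q_{ij}$ increases stochastically with $j$.

Let

$$D_j=\{x\in(-\infty,0]^n:\ \pi(x,B(y_j))\le\alpha\}.$$

These sets are closed under lowering coordinates, and $D_{j+1}\subset D_j$. Therefore

$$Q_j(D_j\setminus D_{j+1})\le Q_j(D_j)-Q_{j+1}(D_{j+1}).\tag{7}$$

**Step 3: the bonus $B(\overline X\vee0)$.** We can generate $X$ as follows. Draw $-A\sim Q_J$. Given $A$, and independently over $i$, put $X_i=-A_i$ with probability $\psi_{iJ}/(\psi_{iJ}+A_i)$. Otherwise draw $X_i$ from $\nu_i(\cdot\mid X>0)$. Each nonpositive value receives its original probability, so $X$ has the correct law.

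Given $A$, the variables are independent and centered. Those with $A_i=0$ vanish and can be ignored. The others satisfy the hypotheses of Lemma 3 with $l=0$, by (6), if $b_1,\dots,b_L$ list the positive support points.

Lemma 3 with $h=\mathbf 1\{\pi\le\alpha\}$, together with (5), bounds the conditional probability of $\{\pi(X,B(\overline X\vee0))\le\alpha\}$ by $\alpha$. This probability is zero unless $-A\in D_J$, because $X\ge-A$. Hence

$$\mathbb P\big(\pi(X,B(\overline X\vee0))\le\alpha\big)\le\alpha\,Q_J(D_J).\tag{8}$$

**Step 4: a negative maximum.** Suppose that $\pi(X,B(\overline X))\le\alpha$ but the event in (8) fails. Then $\overline X=y_k$ for some $k<J$, and $X\in D_k\setminus D_J$. So there is $j\in\{k,\dots,J-1\}$ with $X\in D_j\setminus D_{j+1}$ and $\overline X\le y_j$.

For any $x\in D_j$ with $\max_ix_i\le y_j$, Lemma 1(a) gives

$$\mathbb P(X=x)=Q_j(\{x\})\prod_i\frac{\psi_{ij}}{\psi_{ij}-x_i}\le Q_j(\{x\})\,\pi(x,B(y_j))\le\alpha\,Q_j(\{x\}).$$

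Combining this with (7) and (8), we obtain

$$\mathbb P\big(\pi(X,B(\overline X))\le\alpha\big)\le\alpha Q_J(D_J)+\alpha\sum_{j<J}\big[Q_j(D_j)-Q_{j+1}(D_{j+1})\big]=\alpha Q_1(D_1)\le\alpha.\qquad∎$$

### B.3 Proof of part (ii)

Take $x$ with $F(x)>0$ and $\mathbb E_\nu[\phi_x]<0$. There is $s>B(x)\vee0$ such that

$$\mathbb E[X_1;X_1\le x]+s\,\mathbb P(X_1>x)<0.$$

If $B(x)\ge0$, take $s$ slightly above $B(x)$. If $B(x)<0$, then $x<0$ and any small $s>0$ works.

It follows that $\mathbb E[1-X_1/s;\,X_1\le x]>1$. By monotone convergence, there is a finite $L$ with $Z=\mathbb E[1-X_1/s;\,-L\le X_1\le x]>1$. Let $Q$ have density $Z^{-1}(1-y/s)\mathbf 1_{[-L,x]}(y)$ with respect to $\nu$. Put $\varepsilon=\frac14\log Z$ and

$$d=\mathbb E_Q[\log(1-X_1/s)]=\mathrm{KL}(Q,\nu)+\log Z\ge4\varepsilon.$$

Let $H_n$ be the event that all $X_i$ lie in $[-L,x]$ and $|\sum_i\log(1-X_i/s)-nd|\le n\varepsilon$. The law of large numbers gives $Q^{\otimes n}(H_n)\to1$.

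On $H_n$ the bonus is below $s$, so Lemma 1(a) gives $p_n\le e^{-n(d-\varepsilon)}$. A change of measure gives $\mathbb P(H_n)\ge e^{-n(d-3\varepsilon)}Q^{\otimes n}(H_n)$. The claim follows with $c_2=d-\varepsilon$ and $c_1=d-2\varepsilon$. ∎

## C Regret Bounds of Section 3

### C.1 Proof of Corollary 1

Suppose that $\mu\le\theta_B(\nu)$. Given the reward sequence, the arm loses at least $t$ rounds at sample size $n$ with probability at most $(1-p_n(\mu))^t$. By Theorem 1(i), this has expectation at most $1/(t+1)$.

It also has expectation at most

$$\mathbb E[1-p_n(\mu)]\le\mathbb P\Big(\sum_{i\le n}\xi_i(X_i-\mu)+\xi_{n+1}(b-\mu)<0\Big)\le Ce^{-cn},$$

where $b$ is a lower bound on the support and $C,c>0$. The last step is Chernoff's bound: the first $n$ terms have positive mean, and all terms have exponentially integrable negative parts. Summing over $t\le T$ gives

$$\mathbb E[L_T]\le\sum_{n\ge1}\min\{\log(T+1),\,CTe^{-cn}\}=O(\log^2T).$$

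Now suppose that $\mu>\theta_B(\nu)$, and take $n=\lceil\log(2T)/c_2\rceil$ in Theorem 1(ii). With probability at least $e^{-c_1n}$, we have $p_n(\mu)\le1/(2T)$. On this event, with conditional probability at least $1/2$, no round is won at sample size $n$ up to time $T$. Thus $\mathbb E[L_T]\ge\frac12(T-n)e^{-c_1n}$, which is of order $T^{1-c_1/c_2}$. ∎

### C.2 Regret decomposition for TDS

Let $B$ be an envelope, and let $\phi_{x,\tau}$ be the function $\phi_x$ for the bonus $B(\cdot,\tau)$, extended to $[-\infty,\infty]$. The probability measures on $[-\infty,\infty]$ form a compact space for weak convergence. In this space define

$$\mathcal A_\tau=\{G:\ \mathbb E_G[\phi_{x,\tau}]\ge\tau\ \text{ for all }x\in\mathbb R\},\qquad D(\lambda,\tau)=\inf_{G\in\mathcal A_\tau}\mathrm{KL}(\lambda,G).$$

We use three properties of these sets.

1. *$\mathcal A_\tau$ is compact.* Let $\bar\phi_{x,\tau}$ be $\phi_{x,\tau}$ with its value at $x$ changed to $B(x,\tau)$. It is upper semicontinuous, bounded above, and at least $\phi_{x,\tau}$. As $x'\downarrow x$, the difference $\bar\phi_{x',\tau}-\phi_{x,\tau}$ tends to zero boundedly. So the functions $\bar\phi_{x,\tau}$ define the same set $\mathcal A_\tau$, which is therefore closed.

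2. *$\mathcal A_\tau$ decreases to $\mathcal A_\mu$ as $\tau\uparrow\mu$.* Indeed, $\phi_{x,\tau}-\tau$ is nonincreasing and 1-Lipschitz in $\tau$.

3. *$D(\lambda,\tau)>0$ if $\lambda$ is integrable and $m(\lambda)<\tau$.* Linear growth of $B$ gives $\mathbb E_\lambda[\phi_{x,\tau}]\to m(\lambda)$ as $x\to\infty$, so $\lambda\notin\mathcal A_\tau$. The claim follows from compactness and lower semicontinuity of $\mathrm{KL}$.

For the data and weights of the TDS index, put $G_w=\sum_{i\le n}w_i\delta_{Y_i}+w_{n+1}\delta_{+\infty}$. For $\tau\in I$,

$$\min_j\widetilde\mu_j\ge\tau\iff G_w\in\mathcal A_\tau.\tag{9}$$

To check this, note that $\widetilde\mu_j\ge\tau$ is equivalent to $R_j(\tau)\ge\tau$, and that $R_j(\tau)\ge\mathbb E_{G_w}[\phi_{Y_j,\tau}]$. Conversely, if exactly $j\ge1$ of the $Y_i$ are at most $x$, then $\mathbb E_{G_w}[\phi_{x,\tau}]\ge R_j(\tau)$. If none is, this expectation equals $B(x,\tau)>\tau$.

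Let $q_n(\tau)$ be the probability of (9) given the first $n$ rewards, and write $q_{k,n}(\tau)$ for arm $k$. We use the decomposition of Agrawal and Goyal (2013) and Kveton et al. (2019):

$$\mathbb E[N_k(T)]\le2+\sum_{n\ge1}\mathbb P\Big(q_{k,n}(\tau)>\frac1T\Big)+\sum_{n\ge1}\mathbb E\Big[\frac1{q_{1,n}(\tau)}-1\Big].\tag{10}$$

Here is its proof. The initial pull contributes 1. Pulls with index at least $\tau$, made while $q_{k,n}\le1/T$, contribute at most 1 in expectation. Each $n$ with $q_{k,n}>1/T$ accounts for at most one further pull.

In the remaining pulls, all indices are below $\tau$. Given the past, let $n$ be the sample size of arm 1 and $u$ the probability that all other indices are below $\tau$. Such a pull has probability at most $(1-q_{1,n})u$, while arm 1 is pulled with probability at least $q_{1,n}u$. Arm 1 is pulled at most once at each sample size, which gives the last sum.

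### C.3 The first-order term

The next lemma is a form of the large-deviation bound for Dirichlet posteriors (compare Ganesh and O'Connell, 2000).

**Lemma 4.** *Let the rewards have law $\lambda$, let $\mu\in I$, and let $0<\kappa<D(\lambda,\mu)$. For all $\tau\le\mu$ close enough to $\mu$, we have $\sum_n\mathbb P(q_n(\tau)>e^{-\kappa n})<\infty$.*

*Proof.* The Donsker–Varadhan formula states that

$$\mathrm{KL}(\lambda,G)=\sup_g\{\mathbb E_\lambda[g]-\log\mathbb E_G[e^g]\},$$

where $g$ ranges over continuous real functions on $[-\infty,\infty]$ (Dembo and Zeitouni, 1998, Lemma 6.2.13). Hence each $G\in\mathcal A_\mu$ admits such a $g$ with $\mathbb E_G[e^g]<1$ and $\mathbb E_\lambda[g]>\kappa$.

By compactness, finitely many of the open sets $\{G:\mathbb E_G[e^{g_j}]<1\}$ cover $\mathcal A_\mu$. By properties 1 and 2, they also cover $\mathcal A_\tau$ for $\tau$ close to $\mu$. Lemma 1(a) then gives

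$$q_n(\tau)\le\sum_j\mathbb P\Big(\sum_{i\le n}\xi_i\big(1-e^{g_j(Y_i)}\big)+\xi_{n+1}\ge0\ \Big|\ X\Big)\le\sum_j\exp\Big(-\sum_{i\le n}g_j(Y_i)\Big).$$

Since $g_j$ is continuous at $-\infty$, we have $\sum_ig_j(Y_i)=\sum_ig_j(X_i)+o(n)$ uniformly over samples. Hoeffding's inequality for the bounded variables $g_j(X_i)$ finishes the proof. ∎

The set $\mathcal A_\mu$ contains laws outside $\mathcal F_B$. The next lemma shows that they do not lower the rate.

**Lemma 5.** *If $\lambda\in\mathcal F_B$, $\mu\in I$ and $m(\lambda)<\mu$, then $D(\lambda,\mu)=\mathcal K_{\inf}^{\mathcal F_B}(\lambda,\mu)$.*

*Proof.* By (3), each $G\in\mathcal F_B$ lies in $\mathcal A_{m(G)}$. Property 2 then gives $D\le\mathcal K_{\inf}^{\mathcal F_B}$.

Conversely, take $G\in\mathcal A_\mu$, and set

$$H=(1-\varepsilon)G+\varepsilon\delta_{+\infty},\qquad\mu'=\mu+\varepsilon\big(\inf_xB(x,\mu)-\mu\big)>\mu,$$

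with $\varepsilon>0$ small enough that $\mu'\in I$. Then $H\in\mathcal A_{\mu'}$, and in particular its negative part is integrable. Also $\mathrm{KL}(\lambda,H)\le\mathrm{KL}(\lambda,G)-\log(1-\varepsilon)$. Since $\varepsilon$ is arbitrarily small, it suffices to find $G'\in\mathcal F_B$ with mean $\mu'$ and $\mathrm{KL}(\lambda,G')\le\mathrm{KL}(\lambda,H)$.

Let $x^+\le\infty$ be the upper endpoint of the support of $\lambda$. For $x<x^+$, graft the tail of $\lambda$ onto $H$:

$$H_x=H|_{(-\infty,x]}+H((x,\infty])\,\lambda(\cdot\mid X>x).$$

If $x^+$ is finite, define $H_{x^+}$ in the same way with $\delta_{B(x^+,\mu')}$ as the tail law. In all cases $\mathrm{KL}(\lambda,H_x)\le\mathrm{KL}(\lambda,H)$. For $x<x^+$ this is the chain rule. For $x=x^+$ it holds because $H_{x^+}\ge H$ on $(-\infty,x^+]$.

The mean $m(H_x)$ is right-continuous in $x$ and tends to $m(\lambda)<\mu'$ as $x\to-\infty$. It is at least $\mu'$ for some $x$. Indeed, if $x^+=\infty$, it tends to infinity because $H(\{+\infty\})>0$. Otherwise $m(H_{x^+})=\mathbb E_H[\phi_{x^+,\mu'}]\ge\mu'$.

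Let $x^*$ be the smallest $x$ with $m(H_x)\ge\mu'$. As $x\uparrow x^*$, the laws $H_x$ converge weakly, together with their means, to

$$H^-=H|_{(-\infty,x^*)}+H([x^*,\infty])\,\lambda(\cdot\mid X\ge x^*),$$

where the conditional law is read as $\delta_{x^*}$ if $x^*=x^+$. Thus $m(H^-)\le\mu'$, and $\mathrm{KL}(\lambda,H^-)\le\mathrm{KL}(\lambda,H)$ by lower semicontinuity. Let $G'$ be a mixture of $H^-$ and $H_{x^*}$ with mean $\mu'$. Convexity gives the required bound on the divergence.

It remains to check that $\Psi_{G'}(x)\le B(x,\mu')$ wherever it is defined.

- If $x<x^*$, then $G'$ agrees with $H$ on $(-\infty,x]$. So $\mathbb E_{G'}[\phi_{x,\mu'}]\ge\mu'=m(G')$, and (3) applies.
- If $x\ge x^*$ and $x^*<x^+$, then $\Psi_{G'}(x)=\Psi_\lambda(x)\le B(x,m(\lambda))\le B(x,\mu')$.
- If $x\ge x^*=x^+$, any mass above $x$ lies at $B(x^+,\mu')\le B(x,\mu')$. ∎

### C.4 Under-exploration of the best arm

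**Lemma 6.** *Let the rewards have an integrable law $\lambda$, and let $\tau\in I$ satisfy $\inf_{x\in\mathbb R}\mathbb E_\lambda[\phi_{x,\tau}]>\tau$. Then $\sum_n\mathbb E[1/q_n(\tau)-1]<\infty$.*

*Proof.* We drop $\tau$ from the notation for $B$, $\phi_x$ and $q_n$, and write $F$ and $G_w$ for the cdfs of $\lambda$ and $G_w$.

Each term of the series is finite. Indeed, the $Y_i$ are at least $-\log n$ and $\inf_xB(x)>\tau$. So (9) holds whenever $w_{n+1}$ exceeds a constant below 1 that does not depend on the sample. We may therefore take $n$ large.

*Reduction to a grid.* Write $\inf_x\mathbb E_\lambda[\phi_x]=\tau+3\varepsilon$. Letting $x\to\infty$ shows that this is at most $m(\lambda)$. Choose $R>0$ with $\mathbb E_\lambda[X\wedge R]\ge\tau+2\varepsilon$. Since $B$ is continuous, monotone and bounded below, there is $\delta\in(0,\varepsilon]$ with $B(x+\delta)-B(x)\le\varepsilon$ for all $x\le R$.

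Put $\ell=\log n$, $\eta=n^{-1/4}$, and $y_j=-\ell+j\delta$ for $1\le j\le M=\lceil(R+\ell)/\delta\rceil$. We claim that, for large $n$,

$$G_w(y_j)\le F(y_j)+\eta\ \text{ for all }j\quad\Longrightarrow\quad G_w\in\mathcal A_\tau.\tag{11}$$

The left side implies $G_w(y)\le F(y+\delta)+\eta$ on $[-\ell,R]$, and $G_w$ vanishes below $-\ell$. There are three ranges of $x$.

For $x<-\ell$, we have $\mathbb E_{G_w}[\phi_x]=B(x)>\tau$.

For $x\in[-\ell,R]$, use the identity $\mathbb E_G[\phi_x]=B(x)-(B(x)-x)G(x)-\int_{-\infty}^xG(y)\,dy$. It gives

$$\mathbb E_{G_w}[\phi_x]\ge\mathbb E_\lambda[\phi_{x+\delta}]-\varepsilon-\eta(B(R)+\ell)\ge\tau+2\varepsilon-\eta(B(R)+\ell).$$

For $x>R$,

$$\mathbb E_{G_w}[\phi_x]\ge\mathbb E_{G_w}[X\wedge R]\ge\mathbb E_\lambda[X\wedge R]-\delta-\eta(R+\ell)\ge\tau+\varepsilon-\eta(R+\ell).$$

Since $\eta\ell\to0$, this proves (11).

Represent $w$ as the spacings of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Let $n_j=\#\{i:X_i\le y_j\}$, which is unaffected by the clipping. Then $G_w(y_j)=U_{(n_j)}$, with $U_{(0)}=0$. Hence

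$$q_n\ge\mathbb P\big(\#\{i:U_i\le F(y_j)+\eta\}\ge n_j\ \text{ for all }j\ \big|\ X\big).\tag{12}$$

*Typical samples.* If $n_j/n\le F(y_j)+\eta/2$ for all $j$, Hoeffding's inequality gives $1-q_n\le Me^{-n\eta^2/2}$. The contribution of these samples is summable.

*Other samples.* Let $v$ and $\widehat v$ be the true and empirical probability vectors of the $M+1$ cells cut out by the grid. Pinsker's inequality now gives $\mathrm{KL}(\widehat v,v)\ge\eta^2/2$.

The $j$-th cumulative sum of $v'=(1-\eta)v+\eta\widehat v$ is at most $F(y_j)+\eta$. By (12), $q_n$ is therefore at least the probability $P_{v'}(\widehat v)$ that a multinomial $(n,v')$ sample has frequencies $\widehat v$. Convexity gives $\mathrm{KL}(\widehat v,v')\le(1-\eta)\mathrm{KL}(\widehat v,v)$, so

$$\frac{P_v(\widehat v)}{P_{v'}(\widehat v)}=e^{-n[\mathrm{KL}(\widehat v,v)-\mathrm{KL}(\widehat v,v')]}\le e^{-n\eta^3/2}.$$

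There are at most $(n+1)^M$ values of $\widehat v$. These samples thus contribute at most $\exp(O(\log^2n)-n^{1/4}/2)$, which is summable. ∎

### C.5 Proof of Theorem 2

Let $F$ be the cdf of $\nu_1$, and take any $\tau<\mu_1$. Then $\tau\in I$, so $g=\inf_xB(x,\tau)-\tau>0$. We have the two bounds

$$\mathbb E_{\nu_1}[\phi_{x,\tau}]-\tau\ge(\mu_1-\tau)F(x),\qquad\mathbb E_{\nu_1}[\phi_{x,\tau}]-\tau\ge g(1-F(x))-\mathbb E_{\nu_1}[(\tau-X)_+;X\le x].$$

The first uses $\nu_1\in\mathcal A_{\mu_1}$ and the Lipschitz property of $B$. By integrability, the second is at least $g/2$ whenever $F(x)$ is below some positive constant. So Lemma 6 applies, and the last sum in (10) is finite.

By Lemma 5 and property 3, $\mathcal K_{\inf}^{\mathcal F_B}(\nu_k,\mu_1)=D(\nu_k,\mu_1)>0$. Fix a positive $\kappa$ below this value, and choose $\tau<\mu_1$ as in Lemma 4. Then (10) gives

$$\mathbb E[N_k(T)]\le\frac{\log T}\kappa+O(1).$$

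Letting $\kappa$ increase to $D(\nu_k,\mu_1)$ proves the upper bound. It holds on every instance in $\mathcal F_B$, so (1) applies and gives the limit. ∎

### C.6 Proof of Theorem 3

Here $I=\mathbb R$, and $\phi_{x,\tau}(y)\ge y\wedge(\tau+\gamma)$ for all $x$. So Lemma 6 applies to arm 1 whenever $\mathbb E_{\nu_1}[X\wedge(\tau+\gamma)]>\tau$.

(i) By continuity, this condition holds for some $\tau>\mu_k$. Property 3 gives $D(\nu_k,\tau)>0$. Lemma 4 with $\mu=\tau$, together with (10), gives the result.

(ii) Fix $\tau\in(\mu_k,\mu_1)$. The condition holds with $\gamma=\gamma_{n_0}$ for some $n_0$. The probability $q_{1,n}(\tau)$ increases with $\gamma$, and the terms with $n<n_0$ are finite. So the last sum in (10) is finite.

For arm $k$, choose $L,\varepsilon>0$ with $\mathbb E_{\nu_k}[X\vee(-L)]\le\tau-4\varepsilon$. At sample size $n$, use the constraint at $x=\gamma_n$, and put

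$$V_i=\phi_{\gamma_n,\tau}(X_i\vee(-L))-\tau.$$

For large $n$, we have $\log n\ge L$, $B(\gamma_n,\tau)=2\gamma_n$ and $|V_i|\le3\gamma_n$. Integrability gives $\gamma_n\mathbb P(X_1>\gamma_n)\to0$. Hence, for large $n$, $\mathbb E[V_i]\le-3\varepsilon$ and $\mathbb E|V_i|\le C$, with $C$ independent of $n$.

Let $s=A\gamma_n$ with $A=\max(6,3C/\varepsilon)$. By (9), Lemma 1(a), and the bound $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,

$$q_{k,n}(\tau)\le\prod_i(1-V_i/s)^{-1}\le\exp\Big(\frac1s\sum_i\Big(V_i+\frac{3|V_i|}A\Big)\Big).$$

The summands have mean at most $-2\varepsilon$ and are bounded by $O(\log n)$. By Hoeffding's inequality, $q_{k,n}(\tau)\le\exp(-\varepsilon n/(A\gamma_n))$ outside events of summable probability.

This bound exceeds $1/T$ only if $n<(A/\varepsilon)\gamma_n\log T$. For large $T$, every such $n$ is at most $\log^2T$, because $\gamma_n=O(\log n)$. There are therefore $O(\gamma_{\lceil\log^2T\rceil}\log T)$ such values of $n$, and (10) completes the proof. ∎
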